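# Round Complexity of Fitting Partially Separable Linear Models on a Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of communication are needed to fit a linear model with a smooth convex loss and a separable, $\mu$-strongly convex regularizer. The $m\times n$ data matrix has at most $\omega$ non-zeros per row and columns of norm at most one. Its columns are split among computers by a prescribed balanced partition, the loss and the regularizer are known to all, and local computation is free. A round is one *reduce all* of $m$ words, as in the distributed block coordinate descent method of Mareček, Richtárik and Takáč. Their bound is of order at least $\omega/\mu$, and acceleration gives $\sqrt{\omega/\mu}$. For $\omega\le m$ and $m/2\le n\le\omega m$, we give a method that uses

$$\min\Big\{\omega,\ \Big(\frac{\omega}{\mu}\Big)^{1/3},\ \Big(\frac{n\omega}{m\mu^2}\Big)^{1/5}\Big\}$$

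rounds, up to logarithmic factors. We also prove a lower bound for every randomized protocol, whatever its messages contain. The bounds match up to logarithmic factors when $\ln m\ge(\ln\omega)^2$.

## 1 Introduction

Mareček, Richtárik and Takáč [1] showed that the iteration count of distributed coordinate descent is controlled by the degree of separability $\omega$. In their implementations, the main cost of an iteration is the exchange of a residual vector. It is natural to ask how few such exchanges any method could manage with.

We consider problems of the form

$$\min_{x\in\mathbb R^n}\Big[F(x):=\ell(Ax)+\Omega(x)=\sum_{j=1}^m\ell_j(A_{j:}x)+\sum_{i=1}^n\Omega_i(x_i)\Big].\tag{1}$$

Both applications in [1], sparse least squares and the dual of the support vector machine, have this form. With $\nu:=n/m$, our results are stated in terms of

$$\Phi(\mu):=\min\big\{\omega,\ (\omega/\mu)^{1/3},\ (\nu\omega/\mu^2)^{1/5}\big\}.\tag{2}$$

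### 1.1 Contributions

Under the assumptions of Section 2, we prove the following.

1. **Fewer rounds than acceleration.** Problem (1) can be solved in $\Phi(\mu)$ rounds, up to logarithmic factors (Theorem 1). Neither the loss nor the regularizer has to be quadratic.

2. **A lower bound for all protocols.** Already for ridge regression, $\Phi(\mu)$ rounds are necessary, up to logarithmic factors and a factor $\omega^{O(\ln\omega/\ln m)}$ (Theorem 2). The last factor is constant if $\ln m\ge(\ln\omega)^2$, and it is $\omega^{o(1)}$ if $\omega=m^{o(1)}$. The proof counts bits and makes no linear-span assumption.

3. **Convex problems.** Without strong convexity, the same two statements hold for objective accuracy $\epsilon$, with $\Phi(\epsilon)$ in place of $\Phi(\mu)$ (Corollary 1).

4. **The main tool.** We construct random products $P$ of sparse orthogonal matrices with the following property. Given a message almost as long as the data, and given a fresh Gaussian vector $g$, the vector $Pg$ is still nearly Gaussian (Lemma 4).

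### 1.2 Related work

**Coordinate descent.** The role of $\omega$ in parallel coordinate descent was identified in [2] and carried to clusters in [1]. An accelerated distributed variant appears in [3]. These methods transmit residuals and never entries of $A$.

**Sampling.** Our upper bound combines known ideas. Solving a sampled problem with a gradient correction comes from DANE [4] and distributed SVRG [5]. The outer loop is that of Catalyst [6], and the leave-one-out argument follows [7]. Reusing samples across outer iterations is due to Jin et al. [8]; we implement it with the random rounding of Saks and Zhou [9]. Nested sketches were used for linear systems in [10]. What we add is a charge for moving the samples, and its optimization for sparse rows.

**Lower bounds.** Arjevani and Shamir [11] proved that the square root of the condition number is a lower bound for methods obeying a span condition. They asked for multi-round bounds without such a condition. The closest result to ours, by Chen, Luo and Zhang [12], treats partitioned columns, again under a span condition. Its hard matrix is tridiagonal, so an unrestricted protocol could transmit it in $O(1)$ rounds. The recent bounds [13, 14] remove span conditions when the matrix is accessed only through matrix–vector products. The total bit complexity of regression is studied in [15, 16].

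Our induction over rounds follows the pointer-chasing scheme of Nisan and Wigderson [17]. Our use of expander walks to reduce a bias is borrowed from coding theory; see [18].

## 2 Notation and assumptions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $a_i$ for column $i$ of $A$. A star on a function denotes its convex conjugate. The letters $c,c',c_0,\dots$ denote positive absolute constants.

**Assumption 1 (Problem).** We have $2\le\omega\le m$, $m/2\le n\le\omega m$ and $0<\mu\le1$. Moreover:

1. **Partial separability.** Each row of $A$ has at most $\omega$ non-zeros, and $\|a_i\|\le1$ for all $i$.
2. **Convexity and smoothness.** Each $\ell_j$ is convex with a 1-Lipschitz derivative. Each $\Omega_i$ is closed, proper and $\mu$-strongly convex.
3. **Scale.** The minimizer $x^*$ and the vector $u^*:=\nabla\ell(Ax^*)$ have norm at most 1.

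**Assumption 2 (Cluster).**

1. **Storage.** There are $C$ computers, $2\le C\le m$, each storing a prescribed set of $n/C$ columns. All know the parameters and the functions $\ell_j,\Omega_i$, and they share a source of randomness.
2. **Rounds.** In a round, each computer submits $m$ words of $b$ bits, and all receive the entrywise sum modulo $2^b$. Local computation is unrestricted.
3. **Output.** Each computer outputs its coordinates of a vector $\hat x$. A protocol *$\epsilon$-solves* (1) if, on every admissible instance, $\|\hat x-x^*\|\le\epsilon$ with probability at least $2/3$.

We make three remarks.

1. In the terms of [1], the function $\ell(Ax)$ has degree of separability at most $\omega$ and coordinate Lipschitz constants $L_i=1$. Cauchy–Schwarz in each row gives $\|A\|^2\le\omega$.
2. The scale condition only fixes units. If both norms are at most $D$, rescaling reduces the problem to this case, with $\epsilon/D$ in place of $\epsilon$.
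3. With $b\ge c\ln m$, any $k\le m^c$ words held by the computers can be broadcast in $O(1+k/m)$ rounds. The computers announce their counts and then write into disjoint positions.

## 3 A method that distributes a sample of the data

The dual of (1) is

$$\min_{u\in\mathbb R^m}\Big[G(u):=\ell^*(u)+\sum_{i=1}^n\psi_i(\langle a_i,u\rangle)\Big],\qquad\psi_i(s):=\Omega_i^*(-s).$$

Here $\ell^*$ is 1-strongly convex and $\psi_i'$ is $(1/\mu)$-Lipschitz. The minimizer is $u^*$, and $x_i^*=-\psi_i'(\langle a_i,u^*\rangle)$. Our method repeatedly evaluates

$$\operatorname{prox}(z):=\arg\min_u\ G(u)+\tfrac\sigma2\|u-z\|^2.$$

A larger $\sigma$ requires more evaluations, but each of them needs a smaller sample of $A$.

**The sampled step.** We describe this step in general form, because it is used twice. Let $h$ be closed, proper and $\sigma$-strongly convex. Let $g(u)=\sum_i\psi_i(\langle a_i,u\rangle)$, for any vectors $a_i$ and convex $\psi_i$ with $L$-Lipschitz derivatives, and let $u^\circ$ minimize $h+g$. Form a set $S$ by including each $i$ independently with probability

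$$\pi_i\ge\min\{1,\ 8L\|a_i\|^2/\sigma\}.\tag{3}$$

Terms with $a_i=0$ may be ignored. Put $g_S(u)=\sum_{i\in S}\psi_i(\langle a_i,u\rangle)/\pi_i$ and

$$\mathcal T_S(u):=\arg\min_v\ h(v)+g_S(v)+\langle\nabla g(u)-\nabla g_S(u),v\rangle.\tag{4}$$

Finally, let $\Delta_i(u):=\psi_i'(\langle a_i,u\rangle)-\psi_i'(\langle a_i,u^\circ\rangle)$.

**Lemma 1.** For fixed $u$ and $v=\mathcal T_S(u)$,

$$\mathbf E\|\Delta(v)\|^2\le\tfrac14\|\Delta(u)\|^2,\qquad\mathbf E\|v-u^\circ\|^2\le\frac{\|\Delta(u)\|^2}{8\sigma L}.$$

*Proof.* Let $e=\sum_i(1-1_{i\in S}/\pi_i)\Delta_i(u)a_i$. By independence and (3), $\mathbf E\|e\|^2\le\sigma\|\Delta(u)\|^2/(8L)$.

Subtract the optimality conditions of $v$ and $u^\circ$. Strong convexity of $h$ and the inequality $\Delta_i(v)\langle a_i,v-u^\circ\rangle\ge\Delta_i(v)^2/L$ give

$$\sigma\|v-u^\circ\|^2+\frac1L\sum_{i\in S}\frac{\Delta_i(v)^2}{\pi_i}\le\|e\|\,\|v-u^\circ\|.$$

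Hence $\|v-u^\circ\|\le\|e\|/\sigma$, which proves the second claim. With $v^i:=\mathcal T_{S\cup\{i\}}(u)$, we also obtain

$$\mathbf E\sum_i\Delta_i(v^i)^2=\mathbf E\sum_{i\in S}\frac{\Delta_i(v)^2}{\pi_i}\le\frac{L}{4\sigma}\mathbf E\|e\|^2\le\frac{\|\Delta(u)\|^2}{32}.$$

If $i\in S$, then $v^i=v$. Otherwise the two objectives differ by one smooth term, and strong convexity gives $\sigma\|v^i-v\|\le\|a_i\|\,|\Delta_i(v^i)-\Delta_i(u)|/\pi_i$. In both cases, (3) yields

$$|\Delta_i(v)|\le\tfrac98|\Delta_i(v^i)|+\tfrac18|\Delta_i(u)|.$$

The first claim follows from Minkowski's inequality, since $\frac{9}{8\sqrt{32}}+\frac18<\frac12$. ∎

**The method.** Write $\Phi=\Phi(\mu)$. If $\Phi=\omega$, we broadcast all of $A$. Otherwise we set $\sigma=16\Phi^2$ and $\pi=8/(\mu\sigma)$, and distinguish two cases.

* **Case I:** $\Phi^3=\omega/\mu$. Then $\mu\Phi^2=\omega/\Phi\ge1$, so $\pi\le1$ and $\pi\omega=\Phi/2$.
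* **Case II:** $\Phi^5=\nu\omega/\mu^2$. Since $\Phi^3\le\omega/\mu$, we have $\mu\Phi^2\ge\nu\ge1/2$. So $\pi\le1$, $\pi\nu\le1/2$ and $\pi^2\nu\omega=\Phi/4$.

> **Algorithm Schema 1**
>
> 1. Draw independent column samples $S_1,\dots,S_t$, each with $\pi_i=\pi$.
> 2. In Case I, broadcast the sampled columns. In Case II, broadcast only the sampled rows of these columns, as specified below.
> 3. Set $u_0=z_0=0$. For $k=0,\dots,K-1$:
>    * (a) Starting from $0$, apply $\mathcal T_{S_1},\dots,\mathcal T_{S_t}$ for the problem defining $\operatorname{prox}(z_k)$.
>    * (b) Round the result to a grid of width $\eta$ with a fresh uniformly random shift, obtaining $u_{k+1}$.
>    * (c) Set $z_{k+1}=u_{k+1}+\frac{\sqrt{\sigma+1}-1}{\sqrt{\sigma+1}+1}(u_{k+1}-u_k)$.
> 4. Output $\hat x_i=-\psi_i'(\langle a_i,u_K\rangle)$.

The same samples serve every outer iteration. The rounding in Step 3(b) is what justifies this.

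**Theorem 1.** Let Assumptions 1 and 2 hold, let $0<\epsilon\le1/2$, and put $\Lambda=\ln(m/(\mu\epsilon))$. With words of $b=O(\Lambda)$ bits, problem (1) can be $\epsilon$-solved in $O(\Phi(\mu)\Lambda^3)$ rounds.

*Proof.* Call a quantity *polynomial* if it is $e^{O(\Lambda)}$. Call it *negligible* if it can be made smaller than $e^{-c\Lambda}$, for any prescribed $c$, with $t,b=O(\Lambda)$.

First round the entries of $A$ toward zero, to $O(\Lambda)$ bits. The pair $(x^*,u^*)$ is the zero of the $\mu$-strongly monotone operator $(x,u)\mapsto(\partial\Omega(x)+A^Tu,\ \partial\ell^*(u)-Ax)$. A change $E$ in $A$ therefore moves it by at most $\sqrt2\|E\|/\mu$, which is negligible. Entries can now be transmitted exactly, and the case $\Phi=\omega$ is settled.

*One proximal step.* Fix $z$ of polynomial norm, independent of the samples. Lemma 1 applies with $h=\ell^*+\frac\sigma2\|\cdot-z\|^2$ and $L=1/\mu$.

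Suppose each step (4) is computed with root-mean-square (RMS) error at most $\eta'$. Each step then halves the RMS of $\|\Delta\|$ and adds at most $L\sqrt\omega\,\eta'$. Thus Step 3(a) returns $\operatorname{prox}(z)$ with RMS error at most a polynomial multiple of $2^{-t}+\eta'$.

The vector $\nabla g(u)-\nabla g_S(u)$ is a sum over columns. One round computes it with negligible error, and an error in it moves the minimizer (4) by at most $1/\sigma$ times its norm. In Case I, every computer can then solve (4) locally.

In Case II, absorb this linear term into $h$. The result $\tilde h$ is separable, $\sigma$-strongly convex and known to all. The dual of (4) is

$$\min_{x\in\mathbb R^S}\ \frac1\pi\sum_{i\in S}\Omega_i(x_i)+\sum_{j=1}^m\tilde h_j^*\big(A_{j,S}\,x/\pi\big).\tag{5}$$

Its minimizer $x^S$ satisfies

$$\mathcal T_S(u)=\nabla\tilde h^*(A_{:,S}\,x^S/\pi),\qquad x_i^S=-\psi_i'(\langle a_i,\mathcal T_S(u)\rangle).$$

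Lemma 1 applies to (5), with strong convexity $\mu/\pi$, smoothness $1/\sigma$ and vectors $A_{j,S}/\pi$. Condition (3) says that row $j$ can be sampled with probability $\min\{1,\|A_{j,S}\|^2\}$. One round computes these probabilities.

For each column sample $S$, we draw $t$ independent row samples and broadcast the corresponding submatrices in Step 2. To compute (4), we run $t$ sampled steps for (5) from $x=0$ and return $\nabla\tilde h^*(A_{:,S}\,x/\pi)$. Each step needs one product with $A_{:,S}$ and one with its transpose, hence $O(1+|S|/m)$ rounds.

Apart from rounding, the error of the returned vector is exactly the vector $\Delta$ for problem (5). Its initial RMS is polynomial, by the formula for $x^S$ and induction over the steps. Lemma 1 therefore makes $\eta'$ negligible.

In both cases, every transmitted number has polynomial RMS. By Markov's inequality, $O(\Lambda)$-bit words overflow with negligible probability.

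*Reusing the samples.* Define ideal iterates $\bar u_k,\bar z_k$ by replacing Step 3(a) with the exact proximal map, keeping the same shifts. They do not depend on the samples.

These iterates run Nesterov's method on the Moreau envelope of $G$, with gradient errors of norm at most $\sigma\eta\sqrt m$. The envelope is $\sigma$-smooth and $\frac{\sigma}{\sigma+1}$-strongly convex. We use [19, Proposition 4]: for an $L_f$-smooth, $\mu_f$-strongly convex $f$, gradient errors $e_i$, and $q=1-\sqrt{\mu_f/L_f}$, the iterates of that method satisfy

$$\sqrt{f(u_k)-\min f}\le q^{k/2}\sqrt{2(f(u_0)-\min f)}+\sqrt{2/\mu_f}\sum_{i\le k}q^{(k-i)/2}\|e_i\|.$$

In our setting this gives

$$\|\bar u_k-u^*\|\le2\sqrt\sigma\,e^{-k/(2\sqrt{\sigma+1})}\|u^*\|+12\sigma^{3/2}\eta\sqrt m.$$

Choose $K=O(\Phi\Lambda)$ and a polynomial $1/\eta$ so that $\|\bar u_K-u^*\|\le\mu\epsilon/(2\sqrt\omega)$.

Let $v_k$ be the output of Step 3(a) on the input $\bar z_k$. The fresh shift rounds $v_k$ and $\operatorname{prox}(\bar z_k)$ differently with probability at most $\sqrt m\,\mathbf E\|v_k-\operatorname{prox}(\bar z_k)\|/\eta$, which is negligible. By a union bound and induction on $k$, the actual and ideal iterates coincide with probability at least $0.9$. Step 4 is $(\sqrt\omega/\mu)$-Lipschitz in $u_K$, so then $\|\hat x-x^*\|\le\epsilon$.

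*Counting rounds.* In Case I, a sample has at most $\pi\omega m=\Phi m/2$ entries in expectation. In Case II, $\mathbf E|S|=\pi n\le m/2$, and the expected number of entries of a sampled submatrix is at most

$$\mathbf E\sum_j\|A_{j,S}\|^2\operatorname{nnz}(A_{j,S})\le\pi(1+\pi\omega)\|A\|_F^2\le m\big(\tfrac12+\tfrac\Phi4\big).$$

Thus Step 2 takes $O(\Phi t^2)$ rounds and Step 3 takes $O(Kt^2)$ rounds, in expectation. Stopping at ten times the expected total loses probability at most $0.1$. ∎

## 4 Sparse orthogonal matrices that resist description

The lower bound forces two groups of computers to pass a vector back and forth, each multiplying it by a private orthogonal matrix. If this matrix were block diagonal, revealing a small fraction of its blocks would reveal that fraction of every later product, and such gains could accumulate over many rounds. We therefore use several block diagonal layers joined by expanders, so that the revealed fraction decays geometrically with the number of layers.

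**Assumption 3 (Parameters).** Let $\lambda=\ln m$. Let $p$ be a positive even integer, $w$ a positive integer, $N$ a power of two, $W=Nw$, and $\delta,\theta\in(0,1)$. With $\Gamma:=c_0(\lambda/\delta)^5$ for a sufficiently large $c_0$, assume

$$2pW\le m,\qquad N\ge2w^{2p},\qquad w\ge\lambda\Gamma,\qquad\theta^4\ge\delta^{p/2}+3/m,\qquad\theta^2W\ge2.$$

This assumption is in force throughout the section. Let $V$ be the vector space over $\mathbb F_2$ with $N$ elements.

**Lemma 2.** There are $h_{k,s}\in V$, for $k\in[p]$ and $s\in[w]$, such that:

1. the $w^p$ sums $\sum_kh_{k,s_k}$ are distinct;
2. for each $k$, the average $M_k$ of the translations by $h_{k,1},\dots,h_{k,w}$ has norm at most $2\sqrt{\lambda/w}$ on functions with mean zero.

*Proof.* Choose the $h_{k,s}$ independently and uniformly. The first property fails with probability at most $w^{2p}/(2N)\le1/4$. The eigenvalue of $M_k$ at a non-trivial character is an average of $w$ independent signs. By Hoeffding's inequality, the second property fails with probability at most $2pNe^{-2\lambda}\le1/4$. ∎

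Index $\mathbb R^W$ by $V\times[w]$. Let $\Pi_k$ be the permutation matrix of $(u,s)\mapsto(u+h_{k,s},s)$. Let $D_k$ be block diagonal, with an independent Haar-distributed orthogonal $w\times w$ block for each $u\in V$. Define

$$Q_k:=\Pi_kD_k,\qquad P:=Q_p\cdots Q_1.\tag{6}$$

Each $Q_k$ has at most $w$ non-zeros per row. We write $X$ for the collection of all blocks.

**Definition 1 (Size).** A random variable $Z$ has *size at most $S$* if there is a probability measure $\mathbb Q$ such that the conditional law of $Z$ given $X$ always has density at most $e^S$ with respect to $\mathbb Q$.

For example, a string of $S$ bits has size at most $S$. This remains true if we append a random variable that is independent of $X$, even when the string depends on that variable.

**Lemma 3.** If $Z$ has size at most $S=2Ww/\Gamma$, then $\mathbf E\,\|\mathbf E[P\mid Z]\|_F^2\le\theta^4W$.

*Proof.* Let $X'$ be a conditionally independent copy of $X$ given $Z$, and mark the corresponding matrices with primes. The left-hand side equals $\mathbf E[\mathbf 1^T(P\circ P')\mathbf 1]$.

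By the first property in Lemma 2, each entry of $P$ comes from at most one path through the layers. Therefore

$$P\circ P'=\Pi_pH_p\cdots\Pi_1H_1,\qquad H_k:=D_k\circ D_k'.\tag{7}$$

The absolute row and column sums of $H_k$ are at most one, so $\|H_k\|\le1$.

Put $\varphi=10\lambda$ and $\alpha=\delta/(4\varphi^2)$. Call a block *flat* if all its squared entries are at most $\varphi/w$. An entry of a Haar block violates this with probability at most $2e^{-\varphi/2}$. Both $X$ and $X'$ have Haar marginals, so all their blocks are flat with probability at least $1-1/m$.

Call a position *bad* if its two blocks $O,O'$ are flat and $\|O\circ O'\|>\delta/4$. Let $\mathcal E$ be the event that some layer has more than $\alpha N$ bad positions.

*The event $\mathcal E$ is unlikely.* First consider the law $\mathbf P_0$ under which $X$ and $X'$ are independent. Concentration on the two components of the orthogonal group [20, Theorem 5.17] gives, for every fixed matrix $B$ and $s>0$,

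$$\mathbf P_0(\langle O,B\rangle\ge s)\le\exp(-cws^2/\|B\|_F^2).$$

For unit vectors $x,y$, we have $x^T(O\circ O')y=\langle O,B\rangle$ with $B=\operatorname{diag}(x)O'\operatorname{diag}(y)$. If $O'$ is flat, then $\|B\|_F^2\le\varphi/w$. Let $x,y$ range over a $1/4$-net of at most $9^w$ points, which captures the spectral norm within a factor of two. Since $w\ge\Gamma$, a position is bad with probability at most

$$81^w\exp\big(-c\delta^2w^2/(64\varphi)\big)\le\exp(-c'\delta^2w^2/\lambda).$$

Positions are independent under $\mathbf P_0$. For large $c_0$, it follows that

$$\mathbf P_0(\mathcal E)\le p\,2^N\exp(-c'\alpha N\delta^2w^2/\lambda)\le\exp(-c''\delta^3Ww/\lambda^3)\le e^{-S}/m^2.$$

Now let $f(z\mid X)\le e^S$ be the density in Definition 1, and let $f(z)$ be its mean over $X$. The event $f(Z)<1/m$ has probability at most $1/m$. Outside this event, the true law of $(X,X')$ has density, relative to $\mathbf P_0$,

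$$\int_{f(z)\ge1/m}\frac{f(z\mid X)f(z\mid X')}{f(z)}\,d\mathbb Q(z)\le me^S.$$

Hence $\mathbf P(\mathcal E)\le2/m$.

*Two layers contract.* Suppose that all blocks are flat and that $\mathcal E$ does not occur. Let $H_k^{\rm bad}$ keep only the bad blocks of $H_k$. Let $I_k$ be the diagonal projection of $\mathbb R^V$ onto their positions.

Entrywise, $|H_k^{\rm bad}|\le\varphi\,I_k\otimes(\mathbf 1\mathbf 1^T/w)$. Consequently

$$|H_{k+1}^{\rm bad}\Pi_kH_k^{\rm bad}|\le\varphi^2(I_{k+1}M_kI_k)\otimes(\mathbf 1\mathbf 1^T/w).$$

Lemma 2 gives $\|I_{k+1}M_kI_k\|\le\alpha+2\sqrt{\lambda/w}\le2\alpha$. The remaining blocks have norm at most $\delta/4$, so

$$\|H_{k+1}\Pi_kH_k\|\le\delta/4+\delta/4+2\alpha\varphi^2=\delta.$$

By (7), $\|P\circ P'\|\le\delta^{p/2}$ with probability at least $1-3/m$, and $\|P\circ P'\|\le1$ always. The claim follows. ∎

Lemma 3 controls only a conditional mean. That is not enough by itself: a matrix known up to sign has mean zero. The next lemma controls the whole conditional law.

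Let $\gamma$ be the standard Gaussian measure on $\mathbb R^W$, and let $\mathcal W$ be the quadratic Wasserstein distance. Talagrand's transport inequality [21] and the Gaussian logarithmic Sobolev inequality [22] together give, for a probability measure $\beta$ with a smooth positive density,

$$\mathcal W(\beta,\gamma)^2\le\int\|\nabla\ln(d\beta/d\gamma)\|^2\,d\beta.\tag{8}$$

**Lemma 4.** Let $Z$ have size at most $Ww/\Gamma$, and let $g\sim\gamma$ be independent of $(X,Z)$. Then

$$\mathbf E\,\mathcal W\big(\operatorname{law}(Pg\mid g,Z),\gamma\big)^2\le9\theta^2W.$$

*Proof.* Put $\rho=\sqrt{1-\theta^2}$. With fresh $z_1,z_2\sim\gamma$, define

$$x=\rho g+\theta z_1,\qquad y=\rho Px+\theta z_2,\qquad z_3=\theta g-\rho z_1.$$

Then $g=\rho x+\theta z_3$, and $z_3\sim\gamma$ is independent of $(X,Z,x,y)$.

Let $s$ be the gradient in (8) for $\beta=\operatorname{law}(y\mid g,Z)$, evaluated at $y$. Write $\mathbf E'$ for expectation given $(y,g,Z)$.

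The vector $y$ equals $\rho Px$ plus independent Gaussian noise of variance $\theta^2$. It also equals $\rho^2Pg$ plus independent Gaussian noise of variance $1-\rho^4$. Differentiating the density in these two representations gives

$$\mathbf E'[Px-\rho y]=\frac{\theta^2}{\rho}\,s,\qquad\mathbf E'[Pg-\rho^2y]=\frac{1-\rho^4}{\rho^2}\,s.$$

Since $Pg-\rho^2y=\rho(Px-\rho y)+\theta Pz_3$, these identities imply $s=(\rho^2/\theta)\,\mathbf E'[Pz_3]$. Conditioning further on $z_3$ and applying Jensen's inequality,

$$\mathbf E\|s\|^2\le\theta^{-2}\,\mathbf E\big\|\mathbf E[P\mid x,y,Z]\,z_3\big\|^2=\theta^{-2}\,\mathbf E\big\|\mathbf E[P\mid x,y,Z]\big\|_F^2.$$

Given $X$, the pair $(x,y)$ is independent of $Z$. It is a centered Gaussian whose covariance is at most $2I$ and has determinant $\theta^{2W}$. Its density relative to $\mathcal N(0,2I)$ is therefore at most $(2/\theta)^W\le e^{\lambda W}$.

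Thus $(x,y,Z)$ has size at most $2Ww/\Gamma$, and Lemma 3 gives $\mathbf E\|s\|^2\le\theta^2W$. Finally, $\mathbf E\|y-Pg\|^2=2\theta^2W$. The claim follows from (8) and the triangle inequality. ∎

Now let Alice and Bob hold independent copies of $X$, with products $P_A$ and $P_B$. Both know an independent vector $v_0$, uniform on the sphere of radius $\sqrt W$. Set $v_j=P_Av_{j-1}$ for odd $j$ and $v_j=P_Bv_{j-1}$ for even $j$.

**Lemma 5.** Consider a deterministic protocol with $2R$ alternating messages, Alice first, whose fixed lengths total at most $Ww/(2\Gamma)$ bits. Let $e$, with $\|e\|\le1$, be computed by Alice at the end. For $J\le w/(2\lambda\Gamma)$,

$$\mathbf E|\langle v_i,v_j\rangle|\le8J\theta W\quad(0\le i<j\le J),$$

$$\mathbf E|\langle e,v_j\rangle|\le8J\theta\sqrt W\quad(2R<j\le J,\ j\text{ even}).$$

*Proof.* Pad the protocol with empty messages. Put $\tilde v_0=v_0$. At step $j$, let the speaker also apply her or his matrix to $\tilde v_{j-1}$, round toward zero to $\theta\mathbb Z^W$, and announce the result $\tilde v_j$. Then $\|\tilde v_j\|\le\sqrt W$ and $\|\tilde v_j-v_j\|\le j\theta\sqrt W$.

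Let $Z_j$ consist of $v_0$ and everything sent up to step $j$. Each $\tilde v_j$ with $j\ge1$ takes at most $(2\sqrt W/\theta+1)^W\le e^{\lambda W}$ values. For $j\le J$, the variable $Z_j$ thus has size at most $Ww/\Gamma$ with respect to either input. The two inputs are independent given $Z_j$, because each message constrains only its sender's input.

We claim that

$$d_j:=\big(\mathbf E\,\mathcal W(\operatorname{law}(\tilde v_j\mid Z_{j-1}),\gamma)^2\big)^{1/2}\le(4j+1)\theta\sqrt W.\tag{9}$$

For $j=1$, write $v_0=\sqrt W\,g_0/\|g_0\|$ with $g_0\sim\gamma$. Then $\mathbf E\|v_0-g_0\|^2\le2\le\theta^2W$. Lemma 4 with constant $Z$, together with the rounding error, gives $d_1\le5\theta\sqrt W$.

Assume (9) for some $j$. Let $X$ be the speaker's input at step $j$, let $Y$ be the listener's input, and let $P$ be the listener's matrix.

Choose optimal couplings measurably [23, Corollary 5.22]. They produce, from $(\tilde v_j,Z_{j-1})$ and fresh randomness, a vector $g_j\sim\gamma$ independent of $Z_{j-1}$, with $\mathbf E\|\tilde v_j-g_j\|^2=d_j^2$. Given $Z_{j-1}$, the pair $(X,g_j)$ is independent of $Y$. This has two consequences:

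* The vector $g_j$ is independent of $(Y,Z_{j-1})$, so Lemma 4 applies to $Pg_j$.
* The law of $Y$ is the same given $Z_{j-1}$, given $Z_j$, and given $(Z_{j-1},X,g_j)$.

Condition on $(Z_{j-1},X,g_j)$. The resulting laws of $\tilde v_{j+1}$ and $Pg_j$ are $\operatorname{law}(\tilde v_{j+1}\mid Z_j)$ and $\operatorname{law}(Pg_j\mid g_j,Z_{j-1})$. Since $P$ is orthogonal,

$$\|\tilde v_{j+1}-Pg_j\|\le\theta\sqrt W+\|\tilde v_j-g_j\|.$$

Hence $d_{j+1}\le d_j+4\theta\sqrt W$, which proves (9).

Let $e'$ be any function of $(Y,Z_{j-1})$ with norm at most one. It is independent of $g_j$, so

$$\mathbf E|\langle e',v_j\rangle|\le1+d_j+j\theta\sqrt W\le7j\theta\sqrt W.$$

Taking $e'=\tilde v_i/\sqrt W$ and using $\|\tilde v_i-v_i\|\le J\theta\sqrt W$ proves the first claim. For even $j>2R$, the listener is Alice, so we may take $e'=e$. ∎

## 5 Round complexity

### 5.1 Strongly convex functions

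**Theorem 2.** There is an absolute constant $c$ such that, for all parameters allowed by Assumptions 1 and 2, every protocol that $\frac12$-solves (1) in $R$ rounds satisfies

$$R+1\ \ge\ \frac{\Phi(\mu)}{c\,b\,(\ln m)^6\,\omega^{c\ln\omega/\ln m}}.\tag{10}$$

This holds even if $F$ is known to have the form $\frac12\|Ax-y\|^2+\frac\mu2\|x\|^2$.

*Proof.* Give $\lfloor C/2\rfloor$ computers to Alice and the rest to Bob. Each then holds at least $n/3$ columns. They simulate a round by exchanging their partial sums, so the protocol becomes $2R$ alternating messages of $mb$ bits.

*Parameters.* If $\ln m<100\ln\omega$, the right-hand side of (10) is below one for large $c$. Otherwise, let $p$ be the largest even integer with $\omega^{4p}\le m$. Then $p\ge24$ and $\lambda/(5\ln\omega)\le p\le\lambda$. Set

$$\theta=\omega^{-5},\qquad\delta=\omega^{-42/p}.$$

This gives $\Gamma\le c_0\lambda^5\omega^{1050\ln\omega/\ln m}$. It therefore suffices to derive a contradiction from

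$$\Phi\ge200\,b\lambda\Gamma T,\qquad\text{where }T:=100(R+1).\tag{11}$$

Define

$$d=\lceil\mu\Phi^2\rceil,\qquad w=\lfloor\omega/d\rfloor-1,\qquad\chi=\min\{1,\nu/d\}.$$

We have $\omega/d\ge\Phi/2$ and $\nu\omega/d^2\ge\Phi/4$. For $d=1$, this follows from $\Phi\le\omega$ and $\nu\ge1/2$. For $d\ge2$, it follows from $d\le2\mu\Phi^2$ and the other two terms of (2). Hence $w\ge\omega/(2d)$ and $w\chi\ge\Phi/8$.

Let $N$ be the largest power of two with $W=Nw\le\chi m/(3p)$. Using $\chi\ge1/(2d)$, we obtain

$$2pW\le m,\qquad dpW\le n/3,\qquad Ww\ge\frac{m\Phi}{48\lambda},\qquad N\ge\frac{m}{12p\omega}\ge2\omega^{2p}.$$

Together with (11), these inequalities give Assumption 3. With $J=8T$, they also give

$$2Rmb\le\frac{Ww}{2\Gamma},\qquad J\le\frac{w}{2\lambda\Gamma},\qquad\frac\mu d\le\frac1{\Phi^2}\le\frac1{320p^2T^2}.\tag{12}$$

*The instance.* Let $Q_1,\dots,Q_p$ be Alice's layers and $Q_{p+1},\dots,Q_{2p}$ Bob's, as in (6). For $z=(z_0,\dots,z_{2p-1})$ with $z_k\in\mathbb R^W$, define the orthogonal map $U$ by

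$$(Uz)_k=Q_kz_{k-1}\quad(1\le k<2p),\qquad(Uz)_0=Q_{2p}z_{2p-1}.$$

Put $q=e^{-1/T}$, $r=q^{1/(2p)}$ and $\beta=\frac43\sqrt{d/(2pT)}$. Let

$$A_0=\frac{I-rU}{\sqrt2},\qquad y=\frac{\beta}{\sqrt{2W}}\,(v_0,0,\dots,0).$$

The matrix $A$ consists of $d$ copies of $A_0$ side by side. We pad $A$ and $y$ with zeros to the required dimensions. The columns of $A$ have norm at most one, and its rows have at most $d(w+1)\le\omega$ non-zeros.

Alice stores all copies of the columns for $z_0,\dots,z_{p-1}$, and Bob stores the other non-zero columns. Each side's columns depend only on that side's layers.

Let $z^\circ=A_0^{-1}y$, and let $x^\circ=(z^\circ/d,\dots,z^\circ/d)$, padded with zeros. The minimizer $x^*$ has the same form, with $z^\circ$ replaced by

$$\big(A_0^TA_0+\tfrac\mu dI\big)^{-1}A_0^TA_0\,z^\circ.$$

By (12), the smallest eigenvalue of $A_0^TA_0$ is at least

$$\frac{(1-r)^2}{2}\ge\frac1{32p^2T^2}\ge\frac{10\mu}{d}.\tag{13}$$

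Therefore $\|x^*\|\le\|x^\circ\|$ and $\|x^*-x^\circ\|\le\|x^\circ\|/10$. Also $\|u^*\|\le\|x^\circ\|$, because $F(x^*)\le F(x^\circ)=\frac\mu2\|x^\circ\|^2$.

With the unit vectors $e_i=v_{2i}/\sqrt W$, the Neumann series gives

$$z_0^\circ=\beta\zeta,\qquad\zeta:=\sum_{i\ge0}q^ie_i,\qquad z_k^\circ=r^kQ_k\cdots Q_1z_0^\circ.$$

*Alice cannot find $\zeta$.* Let $\hat z$ be the sum of the $d$ copies in the output $\hat x$. Alice can compute

$$a=\frac1p\sum_{k=0}^{p-1}r^{-k}(Q_k\cdots Q_1)^T\hat z_k,\qquad\text{and}\qquad\|a-z_0^\circ\|\le\frac{\|\hat z-z^\circ\|}{\sqrt{pq}}.\tag{14}$$

Let $e=a/\|a\|$, or $e=0$ if $a=0$. Let $\mathcal G$ be the event that

$$|\langle e_i,e_{i'}\rangle|\le\frac1{400T}\quad(0\le i<i'<4T),\qquad|\langle e,e_i\rangle|\le\frac1{400T}\quad(R<i<4T).$$

By (12), Lemma 5 applies for each fixed value of the protocol's randomness. Markov's inequality and $T\le\omega/200$ give

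$$\mathbf P(\mathcal G^c)\le16T^2\cdot64T\theta\cdot400T<0.01.$$

Assume $\mathcal G$. The Gram matrix of $e_0,\dots,e_{4T-1}$ is within $0.01$ of the identity in spectral norm. Since $T\ge100$, the sum $\sum_{i<4T}q^{2i}$ lies in $[0.499T,0.506T]$. The terms of $\zeta$ with $i\ge4T$ sum to $e^{-4}(P_BP_A)^{4T}\zeta$. It follows that

$$0.69\sqrt T\le\|\zeta\|\le0.73\sqrt T.$$

We also have $q\sqrt{2p}\,\|z_0^\circ\|\le\|z^\circ\|\le\sqrt{2p}\,\|z_0^\circ\|$. The choice of $\beta$ then gives $0.9\le\|x^\circ\|\le1$, so the instance is admissible.

We bound $\langle e,\zeta\rangle$ in three parts:

* The first $R+1=T/100$ terms of $\zeta$ have a sum of norm at most $0.101\sqrt T$.
* The terms with $R<i<4T$ contribute at most $0.01$.
* The tail contributes at most $0.019\|\zeta\|$.

Hence $|\langle e,\zeta\rangle|\le0.17\|\zeta\|$, and so $\|a-z_0^\circ\|\ge0.98\|z_0^\circ\|$. By (14),

$$\|\hat z-z^\circ\|\ge\tfrac23\|z^\circ\|.\tag{15}$$

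Since $\|\hat x-x^\circ\|\ge\|\hat z-z^\circ\|/\sqrt d$ and $\|x^\circ\|=\|z^\circ\|/\sqrt d$, we conclude that

$$\|\hat x-x^*\|\ge\big(\tfrac23-\tfrac1{10}\big)\|x^\circ\|>\tfrac12.$$

Thus, with probability above $0.99$, the instance is admissible and the protocol fails. This contradicts its guarantee. ∎

### 5.2 Convex functions

**Corollary 1.** Modify Assumption 1 by requiring the $\Omega_i$ to be only closed, proper and convex, with some minimizer satisfying the scale condition. For $0<\epsilon\le1/2$, consider the task of achieving $F(\hat x)-\min F\le\epsilon$ with probability at least $2/3$.

1. It can be done in $O(\Phi(\epsilon)\ln^3(m/\epsilon))$ rounds, with $b=O(\ln(m/\epsilon))$.
2. Every protocol for it satisfies (10) with $\mu=\epsilon$, even for $F(x)=\frac12\|Ax-y\|^2$.

*Proof.* For the first claim, let $F_\epsilon=F+\frac\epsilon2\|\cdot\|^2$. Its minimizer $x_\epsilon$ has norm at most one, its dual solution has norm at most $1+2\sqrt\omega$, and $\min F_\epsilon\le\min F+\epsilon/2$. Rescale and apply Theorem 1. When all of $A$ is broadcast, use Step 4 with the exact dual solution of the rounded problem.

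Step 4 supplies a subgradient of the regularizer at $\hat x$, and hence a subgradient of $F_\epsilon$, of polynomial norm. So $F_\epsilon(\hat x)-\min F_\epsilon$ is at most a polynomial multiple of $\|\hat x-x_\epsilon\|$. A polynomially small target distance makes it at most $\epsilon/2$.

For the second claim, use the instance of Theorem 2 with $\mu=\epsilon$ and drop the regularizer. Then $x^\circ$ is a minimizer with zero residual. On $\mathcal G$, inequalities (13) and (15) give

$$F(\hat x)-\min F=\tfrac12\|A_0(\hat z-z^\circ)\|^2\ge\tfrac{20}{9}\epsilon\|x^\circ\|^2>\epsilon.\qquad∎$$

### 5.3 How far the earlier bounds can be improved

In [1], each computer updates $\tau$ of its $s=n/C$ coordinates per round, and the step-size parameter is at least $\omega\tau/s$. When strong convexity comes from $\Omega$, the resulting iteration bound is therefore at least $\omega/\mu$ times a logarithm, for every $\tau$.

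The table shows what can be attained. When $\ln m\ge(\ln\omega)^2$, each entry is also optimal up to logarithmic factors.

| Regime | Rounds |
|---|---|
| $\mu\le\omega^{-2}$ | $\omega$ |
| $\mu\ge\omega^{-2}$ and $\nu\ge(\omega^2\mu)^{1/3}$ | $(\omega/\mu)^{1/3}$ |
| $\mu\ge\omega^{-2}$ and $\nu\le(\omega^2\mu)^{1/3}$ | $(\nu\omega/\mu^2)^{1/5}$ |

In the first regime, no protocol does substantially better than transmitting the whole matrix. For constant $\mu$, the dependence on $\omega$ falls from linear to $\omega^{1/3}$ for wide matrices, and to $\omega^{1/5}$ for square ones.

The proof of Theorem 2 uses only that at most $mb$ bits pass in each direction, per round, between two halves of the cluster. It therefore also covers the ring protocol ASL of [1], by cutting the ring into two arcs.

## 6 Conclusions

For sparse linear models with $\ln m\ge(\ln\omega)^2$, the quantity (2) is the optimal number of residual-sized exchanges, up to logarithmic factors. Throughout this range, arbitrary smooth losses and separable regularizers cost no more rounds than ridge regression, up to the same factors.

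The results have three limits. They count rounds rather than local work, and the constants in the lower bound are large. The lower bound concerns a prescribed partition, and does not cover a partition drawn at random or adapted to the data. The upper bound uses the form (1), and does not cover every partially separable function allowed in [1].

## References

1. J. Mareček, P. Richtárik, M. Takáč. Distributed block coordinate descent for minimizing partially separable functions. arXiv:1406.0238, 2014.
2. P. Richtárik, M. Takáč. Parallel coordinate descent methods for big data optimization. *Math. Program.*, 2016.
3. O. Fercoq, Z. Qu, P. Richtárik, M. Takáč. Fast distributed coordinate descent for non-strongly convex losses. *MLSP*, 2014.
4. O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
5. J. D. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. *JMLR*, 2017.
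6. H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.
7. O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
8. Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. Preprint, 2025.
9. M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *J. Comput. Syst. Sci.*, 1999.
10. M. Dereziński, C. Musco, J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. arXiv:2405.05865, 2024.
11. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900, 2015.
12. Z. Chen, L. Luo, Z. Zhang. Communication lower bounds for distributed convex optimization: partition data on features. arXiv:1612.00599, 2016.
13. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
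14. O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
15. S. Vempala, R. Wang, D. Woodruff. The communication complexity of optimization. *SODA*, 2020.
16. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
17. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
18. A. Ta-Shma. Explicit, almost optimal, epsilon-balanced codes. *STOC*, 2017.
19. M. Schmidt, N. Le Roux, F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NIPS*, 2011.
20. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
21. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
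22. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
23. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
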